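# How Many Statistics Does an Efficient Incremental Majorization–Minimization Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental stochastic Majorization–Minimization (MM) algorithm summarizes a data stream by the $D$ statistics of an exponential family majorizer. We ask how large $D$ must be for its iterates, with step sizes $c/n$ and no averaging, to be asymptotically equivalent to the maximum likelihood estimator. We show that every smooth loss has a majorizer achieving this with $c=1$, and we determine the least dimension for a logistic gate with $T$ parameters. No majorizer is efficient when $c<1$. When $c=1$, the least dimension is exactly $\binom{T+3}{3}-1$ if the basis functions have locally Lipschitz Hessians. It falls to $T^2/2+O(T)$ if the Hessians need only be Hölder continuous, with any exponent below one, and the saving comes from Weierstrass-type basis functions. When $c>1$, the least dimension is of order $T+T^2/c$. This last result rests on an inequality showing that no linear family of curvature matrices improves on block-diagonal ones by more than a constant factor. For softmax-gated Gaussian mixtures of experts and $c=1$, the least dimension is $\Theta(T^3)$ in the Lipschitz class and $\Theta(T^2)$ in the Hölder classes.

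## 1 Introduction

### 1.1 Mixture of experts models on data streams

A mixture of experts (MoE) model [2] combines several regression models through a covariate-dependent gate. With a softmax gate, the complete-data likelihood lacks the finite list of sufficient statistics on which online Expectation–Maximization (EM) [5] relies. Tran et al. [1], building on [3, 4], avoid this obstacle by requiring exponential family structure only of a majorizer of the loss. The resulting algorithm stores one vector in $\mathbb R^D$ and, under stability assumptions, approaches the stationary points of the risk.

In this framework the statistics are no longer dictated by the model. They are chosen by the user, together with their number $D$. Can they be chosen so that the algorithm asymptotically loses no information? If so, how many are needed?

### 1.2 Efficiency and memory of MM algorithms

Cappé and Moulines [5, Section 3.2] compute the asymptotic covariance of online EM and recommend Polyak–Ruppert averaging [6] to make it efficient. The experiments of [1] also use averaging. Efficiency without averaging is classical for recursions whose gain estimates the inverse Hessian [7]; see [8, 9] for logistic and generalized linear models. These recursions do not minimize majorizers. Li and Song [10] study online estimation for objectives that are assumed to be compressible into a streaming statistic.

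Majorizers that match the curvature of the loss arise from regularized Taylor expansions [11, 12]. Their incremental versions [13, 14] treat finite sums and keep an anchor point for each summand. Kovalev et al. [13, Appendix D] point out that a sum of cubic penalties requires all of its anchors. They suggest expanding $\|\theta-\tau\|_3^3$ as a polynomial, but this expansion is valid only where the signs of the coordinates of $\theta-\tau$ are fixed.

McGaffin and Fessler [15] optimize quadratic majorizers numerically within structured linear families. Dexter et al. [16] bound the space needed to approximate the values of a logistic loss. We know of no earlier lower bound on the dimension of a majorizer in terms of its curvature or its efficiency.

### 1.3 Contributions and practical implications

For a logistic gate with $T$ parameters and uniform covariates, Theorem 4 gives the least dimension of an efficient majorizer.

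| Step sizes | Hessians of the basis functions | Least dimension |
|---|---|---|
| $c/n$, $c<1$ | continuous | none exists |
| $1/n$ | locally Lipschitz | $\binom{T+3}{3}-1$ |
| $1/n$ | locally $\beta$-Hölder, $\beta<1$ | $T^2/2+O_\beta(T)$ |
| $c/n$, $c>1$ | any of these classes | $\Theta(T+T^2/c)$ |

Three general results lie behind the table.

1. Every smooth loss, convex or not, has an exponential family majorizer for which plain running averages are efficient (Theorem 1). Rough basis functions let $O(T)$ statistics replace an unlimited number of cubic penalties.
2. Efficient running averages must store the second derivatives of the loss. With Lipschitz Hessians they must also store its third derivatives (Theorem 2).
3. Any majorizer of the logistic loss with $D$ statistics overestimates its mean curvature at the origin by a factor of order at least $T^2/D$ (Theorem 3). Block-diagonal majorizers attain this order.

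Theorem 5 applies the first two results to softmax-gated Gaussian MoE models.

Several ingredients are borrowed. The rough basis adapts Kahane's quasi-helices [17] and Assouad's device of merging distant scales [18], with a correction modeled on Bony's paraproduct [19]. The proof of Theorem 3 counts degrees of freedom through Stein's identity [20]. The global convergence argument in Appendix B.2 follows Mairal [21].

**Notation.** Derivatives are taken in $\theta$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean or operator norm and $\succeq$ for the Loewner order. For $\beta\in(0,1]$, the class $C^{2,\beta}$ consists of functions with locally $\beta$-Hölder Hessians, and $C^{2,0}=C^2$. The constant $C$ may change from line to line.

**Paper organization.** Section 2 sets out the framework. Section 3 states the general results, Section 4 applies them, and Section 5 concludes. All proofs are in Appendices A to C.

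## 2 The incremental stochastic MM algorithm and its dimension

### 2.1 Optimization problem and majorizers

Let $z_1,z_2,\dots$ be independent observations with law $\pi$ on a subset $\mathcal Z$ of a Euclidean space. The aim is to minimize $F(\theta)=\mathbb E_\pi f(\theta;z)$ over $\theta\in\mathbb R^T$.

**Assumption 1 (Regular loss).** The derivatives $\nabla^df$, $0\le d\le4$, are continuous on $\mathbb R^T\times\mathcal Z$. There is a function $w\ge1$ with $\mathbb E_\pi w^2<\infty$ such that each $\|\nabla^df(\theta;z)\|/w(z)$ is bounded on $\mathbb K\times\mathcal Z$ for every compact $\mathbb K$. The risk $F$ has a global minimizer $\theta^*$ at which $J:=\nabla^2F(\theta^*)$ and the covariance matrix of $\nabla f(\theta^*;z)$ are positive definite.

**Definition 1 (Exponential family majorizer).** A *majorizer of dimension $D$* is a function
$$
g(\theta,z;\tau)=-\psi(\theta)+\langle\bar S(\tau;z),\phi(\theta)\rangle+g_0(\tau,z),\qquad \phi:\mathbb R^T\to\mathbb R^D,
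$$
such that $g(\theta,z;\tau)\ge f(\theta;z)$ everywhere, with equality at $\theta=\tau$. We require that $\psi,\phi\in C^2$, that $\bar S$ is measurable and continuous in $\tau$, and that $\mathbb E_\pi\sup_{\tau\in\mathbb K}\|\bar S(\tau;z)\|^2<\infty$ for compact $\mathbb K$. The majorizer is *of class $C^{2,\beta}$* if $\psi$ and $\phi$ are.

This is condition P1 of [1], with the twice differentiability used in their convergence theory. The term $g_0$ is only a normalization. Since $g-f$ is minimal at $\theta=\tau$,
$$
\nabla g(\tau,z;\tau)=\nabla f(\tau;z),\qquad \nabla^2g(\tau,z;\tau)\succeq\nabla^2f(\tau;z).\tag{1}
$$
We do not impose conditions P2 and P4 of [1], which ask for an open convex set of statistics on which critical points are unique. Our lower bounds hold with or without them.

### 2.2 Incremental MM algorithm and efficiency

Put $h(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$.

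**Algorithm 1** ([1, 3]). Fix $c>0$, an integer $n_0\ge c$, and a vector $s_{n_0}$ computed from $z_1,\dots,z_{n_0}$. With $\gamma_n=c/n$, iterate for $n\ge n_0$:
$$
\theta_n\in\arg\min_\theta h(s_n;\theta),\qquad s_{n+1}=s_n+\gamma_{n+1}\{\bar S(\theta_n;z_{n+1})-s_n\}.
$$

We consider runs in which the minimizers exist and are selected measurably. The *warm start at $\tau_0$* is $s_{n_0}=n_0^{-1}\sum_{i\le n_0}\bar S(\tau_0;z_i)$, as in the experiments of [1]. The point $\tau_0$ may depend on $z_1,\dots,z_{n_0}$.

Write $\xi_i=\nabla f(\theta^*;z_i)$, $\bar\xi_n=n^{-1}\sum_{i\le n}\xi_i$ and $\mathcal E=\{\theta_n\to\theta^*\}$.

**Definition 2 (Efficiency).** A majorizer is *$c$-efficient for $\pi$* if, for some initialization of Algorithm 1, $\mathbb P(\mathcal E)>0$ and
$$
\mathbf 1_{\mathcal E}\,\sqrt n\,\big(\theta_n-\theta^*+J^{-1}\bar\xi_n\big)\to0\quad\text{in probability}.\tag{2}
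$$

Thus $\theta_n$ has the first-order expansion of the batch empirical risk minimizer. The convergence requirement is deliberately weak, which strengthens the lower bounds. Our constructions satisfy stronger convergence statements.

## 3 Efficiency properties of the incremental stochastic MM algorithm

### 3.1 A curvature criterion

Let $H=\mathbb E_\pi\nabla^2g(\theta^*,z;\theta^*)$. By (1), $H\succeq J$. The following proposition is the MM form of the classical optimal gain condition [7]. We prove it in Appendix A.1 because the mean field of the algorithm need not be differentiable here.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $g$ is $c$-efficient for $\pi$, then $H=cJ$. In particular, $c\ge1$.*

*(b) Suppose that $H=cJ$ and that, for some $\delta\in(0,1]$ and some $\pi$-integrable $L$,*
$$
\|\nabla^2g(\theta,z;\tau)-\nabla^2g(\theta^*,z;\theta^*)\|\le L(z)\big(\|\theta-\theta^*\|+\|\tau-\theta^*\|\big)^\delta\tag{3}
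$$
*for all $z$ and all $\theta,\tau$ in a neighborhood of $\theta^*$. Then, for every initialization, the convergence in (2) holds almost surely.*

### 3.2 Efficient majorizers for running averages

When $c=1$, the majorizer must have the same curvature as the loss. A quadratic Taylor polynomial plus a cubic penalty has this property, but the translates of $|t|^3$ span an infinite-dimensional space. The next lemma provides a finite-dimensional substitute.

**Lemma 1 (A cubic penalty of finite rank).** *Let $\beta\in(0,1)$ and $\delta=(1+\beta)/2$. There are an integer $N_\beta$, functions $\varphi_1,\dots,\varphi_{N_\beta}\in C^{2,\beta}(\mathbb R)$ and continuous functions $\mu_0,\dots,\mu_{N_\beta}$ such that*
$$
v(t,\tau)=\mu_0(\tau)+\sum_{r=1}^{N_\beta}\mu_r(\tau)\varphi_r(t)
$$
*satisfies $v(\tau,\tau)=\partial_tv(\tau,\tau)=0$ and, for all $t,\tau\in\mathbb R$,*
$$
6|t-\tau|\le\partial_t^2v(t,\tau)\le C\big(|t-\tau|^\delta+|t-\tau|^2\big).
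$$
*In particular, $v(\cdot,\tau)$ is strictly convex and $v(t,\tau)\ge|t-\tau|^3$.*

**Theorem 1 (Existence of efficient majorizers).** *Under Assumption 1, there are $1$-efficient majorizers*

*(a) with $\psi,\phi\in C^\infty$ and $D=\binom{T+3}{3}+1$;*

*(b) of class $C^{2,\beta}$ with $D=\binom{T+2}{2}+N_\beta T$, for each $\beta\in(0,1)$.*

*They are built from $f$ and $w$, without knowledge of $\pi$. There is $r>0$ such that, under warm starts with $\|\tau_0-\theta^*\|\le r$, we have $\mathbb P(\mathcal E)\to1$ as $n_0\to\infty$.*

Lemma 1 is proved in Appendix B.1 and Theorem 1 in Appendix A.2.

### 3.3 Lower bounds on the dimension

Let $r_d(\tau)$ be the dimension of the affine hull of
$$
\{(\nabla f(\tau;z),\dots,\nabla^df(\tau;z)):z\in\mathcal Z\}.
$$

**Theorem 2 (Derivatives that must be stored).** *Let $U\subseteq\mathbb R^T$ be open. For each $\tau\in U$, let $\pi_\tau$ have support $\mathcal Z$ and satisfy Assumption 1 with $\theta^*=\tau$. Suppose that a majorizer of dimension $D$ is $1$-efficient for all these laws. Then $D\ge r_2(\tau)$ for every $\tau\in U$. If the majorizer is of class $C^{2,1}$, then $D\ge r_3(\tau)$ for almost every $\tau\in U$.*

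When $c>1$, the majorizer has spare curvature, which can be traded for memory. The next theorem limits this trade.

**Theorem 3 (Curvature against dimension).** *Let $x$ be uniform on $[-1,1]^T$, and let $\mathcal L$ be an $m$-dimensional linear space of symmetric $T\times T$ matrices. Suppose that an integrable random matrix $B\in\mathcal L$ satisfies $B\succeq xx^\top$ almost surely and $\mathbb E\operatorname{tr}B\le c\,\mathbb E\|x\|^2$. Then*
$$
m\ge\frac T3\Big\lfloor\frac{T}{24c}\Big\rfloor .
$$

The proofs are in Appendices A.3 and A.4.

## 4 An application to softmax-gated MoE models

### 4.1 The logistic gate

Consider a gate between two experts with observed labels. Let $A(t)=\log(1+e^t)$ and
$$
f(\theta;x,y)=A(\theta^\top x)-y\,\theta^\top x .
$$
Under $\pi_\theta$, the covariate $x$ is uniform on $[-1,1]^T$, and $y\in\{0,1\}$ has conditional mean $A'(\theta^\top x)$. Assumption 1 holds with $w=1$.

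Let $D(c,\beta)$ be the least dimension of a majorizer of class $C^{2,\beta}$ that is $c$-efficient for every $\pi_\theta$ with $\|\theta\|<1$.

**Theorem 4 (Least dimension for the logistic gate).**

*(a) If $c<1$, there is no $c$-efficient majorizer.*

*(b) $D(1,1)=\binom{T+3}{3}-1$.*

*(c) For $\beta\in[0,1)$, with $N_0:=N_{1/2}$,*
$$
\binom{T+2}{2}-1\le D(1,\beta)\le\binom{T+2}{2}-1+N_\beta T .
$$

*(d) There is an absolute constant $C$ such that, for all $c>1$ and $\beta\in[0,1]$,*
$$
C^{-1}\big(T+T^2/c\big)\le D(c,\beta)\le C\big(T+T^2/c\big).
$$

*The upper bounds are achieved by strictly convex, coercive majorizers for which $\theta_n\to\theta^*$ almost surely from every warm start.*

The proof is in Appendix A.5 and uses no stability assumption. The jump from $T^2$ to $T^3$ at $c=1$ is visible in the construction for (d), whose quartic penalty diverges as $c\downarrow1$.

**Remark 1.** Theorem 3 also constrains majorizers that are not efficient. At $\theta^*=0$, take $B=4\nabla^2g(0,z;0)$. This matrix dominates $xx^\top$ by (1) and lies in a fixed space of dimension at most $D+1$. Hence every majorizer of the logistic loss satisfies
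$$
\frac{\operatorname{tr}H}{\operatorname{tr}J}\ge\frac{T^2}{24(3D+T+3)} .
$$

### 4.2 Softmax-gated Gaussian MoE models

Let $K\ge2$, $y\in\mathbb R$, $\omega_K=0$ and
$$
f(\theta;x,y)=-\log\sum_{k=1}^K\mathsf g_k(x)\,\mathcal N(y;\upsilon_k^\top x,\sigma_k^2),\qquad \mathsf g_k(x)=\frac{e^{\omega_k^\top x}}{\sum_le^{\omega_l^\top x}} .
$$
The parameter $\theta$ collects $\omega_1,\dots,\omega_{K-1}$ and all $\upsilon_k$ and $\log\sigma_k^2$, so that $T=(2K-1)P+K$ for $x\in\mathbb R^P$. We assume that the covariate law has a compact support $\mathcal X$ on which no nonzero homogeneous cubic vanishes identically. This allows an intercept. Let $\pi_\theta$ be the law of $(x,y)$ under the model.

**Theorem 5 (Least dimension for Gaussian MoE).** *Let $U$ be a nonempty open set of parameters with pairwise distinct variances. Let $D_\beta$ be the least dimension of a majorizer of class $C^{2,\beta}$ that is $1$-efficient for every $\pi_\theta$, $\theta\in U$. Then*
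$$
\frac{T^3}{4500}\le D_1\le\binom{T+3}{3}+1,\qquad \frac{T^2}{100}\le D_\beta\le\binom{T+2}{2}+N_\beta T\quad(0\le\beta<1).
$$

The proof is in Appendix A.6.

**Remark 2.** The surrogate in Algorithm 2 of [1] adds a positive ridge term in the gating directions to a valid majorizer. Hence $H\ne J$, and Proposition 1 shows that it is not $1$-efficient. This does not conflict with [1], where the word "efficient" refers to convergence to a stationary point.

## 5 Conclusion and future investigation

Exponential family structure of the majorizer need not cause any asymptotic loss of information. The memory required to avoid a loss depends on the step size and, for running averages, on whether the basis functions have Lipschitz Hessians.

The lower bounds concern the iterates of Algorithm 1 with a fixed majorizer. They do not apply to averaged iterates, time-dependent surrogates, or Newton recursions without majorization. The upper bounds count real numbers and do not control the cost of the minimization step, which can be nonconvex for MoE models. It remains to find the precision needed by the rough statistics, to obtain finite-sample bounds, and to extend Theorem 4(d) to latent labels.

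# Supplementary materials

For $n\ge i\ge n_0$, put
$$
\Pi_{i,n}=\prod_{j=i+1}^n(1-\gamma_j),\qquad p_{i,n}=\gamma_i\Pi_{i,n},\qquad \Delta_n=\theta_n-\theta^* .
$$
Sums involving $p_{i,n}$ run over $n_0<i\le n$ unless indicated, so $\sum_ip_{i,n}=1-\Pi_{n_0,n}$. Lemma 3 in Appendix C collects standard estimates for these weights. Let $\mathcal F_n=\sigma(z_1,\dots,z_n)$.

## A Proofs of main results

### A.1 Proof of Proposition 1

Unrolling the recursion in $\nabla h(s_n;\theta_n)=0$ gives, for $n\ge m\ge n_0$,
$$
0=\Pi_{m,n}\nabla h(s_m;\theta_n)+\sum_{i=m+1}^np_{i,n}\nabla g(\theta_n,z_i;\theta_{i-1}).\tag{4}
$$

**(a) Necessity.** The map $\tau\mapsto\mathbb E_\pi\bar S(\tau;z)$ is continuous. By Lemma 3(iii) with $a=b=0$, we have $s_n\to\mathbb E_\pi\bar S(\theta^*;z)$ almost surely on $\mathcal E$. Since $\nabla h(s_m;\theta_m)=0$, it follows that
$$
\nabla h(s_m;\theta_n)=(H+o(1))(\Delta_n-\Delta_m)
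$$
as $m\to\infty$, uniformly in $n\ge m$. By (1) and the moment conditions, there is an integrable $L$ such that, for $\theta,\tau$ near $\theta^*$,
$$
\|\nabla g(\theta,z_i;\tau)-\xi_i\|\le L(z_i)\big(\|\theta-\theta^*\|+\|\tau-\theta^*\|\big).
$$

Fix a small $\varepsilon>0$. Put $m'=\lfloor(1+\varepsilon)m\rfloor$ and $d_m=\max_{m\le n\le m'}\|\Delta_n\|$. For large $m$ and $m<i\le m'$, Lemma 3(i) gives $q_i:=\gamma_i/\Pi_{m,i}=(c/m)(1+O(\varepsilon))$. The strong law gives $\sum_{m<i\le m'}q_iL(z_i)\le C\varepsilon$ eventually.

Divide (4) by $\Pi_{m,n}$. Almost surely on $\mathcal E$, for all large $m$ and all $m\le n\le m'$,
$$
\Big\|H(\Delta_n-\Delta_m)+\sum_{i=m+1}^nq_i\xi_i\Big\|\le C\varepsilon\,d_m,\tag{5}
$$
where $C$ is deterministic and independent of $\varepsilon$. As $H$ is invertible, for small $\varepsilon$ this implies
$$
d_m\le C\|\Delta_m\|+C\max_{m\le n\le m'}\Big\|\sum_{i=m+1}^nq_i\xi_i\Big\| .
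$$

Write $O_P(1)$ for variables $Y_{m,\varepsilon}$ such that $\sup_\varepsilon\limsup_m\mathbb P(\mathcal E,\|Y_{m,\varepsilon}\|>R)\to0$ as $R\to\infty$. By (2) and Doob's inequality, $\sqrt m\,d_m=O_P(1)$. With $U_m=m^{-1/2}\sum_{m<i\le m'}\xi_i$, inequality (5) gives
$$
\sqrt m\,(\Delta_{m'}-\Delta_m)=-cH^{-1}U_m+\varepsilon\,O_P(1).
$$
On the other hand, $\bar\xi_{m'}-\bar\xi_m=m^{-1/2}U_m-\frac{m'-m}{m}\bar\xi_{m'}$, so (2) gives
$$
\sqrt m\,(\Delta_{m'}-\Delta_m)=-J^{-1}U_m+\varepsilon\,O_P(1).
$$

Now $U_m/\sqrt\varepsilon$ converges in law to a nondegenerate Gaussian vector $G$. Subtracting the two expansions, we find $R$ such that, for all small $\varepsilon$,
$$
\mathbb P\big(\|(cH^{-1}-J^{-1})G\|\le R\sqrt\varepsilon\big)\ge\mathbb P(\mathcal E)/2 .
$$
Letting $\varepsilon\to0$ forces $cH^{-1}=J^{-1}$. Finally, $H\succeq J$ gives $c\ge1$.

**(b) Sufficiency.** After a linear change of parameter, $J=I$ and $H=cI$, with $c\ge1$. We argue almost surely on $\mathcal E$, allowing random constants. Let $H_i=\nabla^2g(\theta^*,z_i;\theta^*)$, $J_i=\nabla^2f(\theta^*;z_i)$ and $L_i=L(z_i)+w(z_i)$. By (1) and (3), for all large $i$ and all $n\ge i$,
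$$
\nabla g(\theta_n,z_i;\theta_{i-1})=\xi_i+H_i\Delta_n-(H_i-J_i)\Delta_{i-1}+O\big(L_i\|\Delta_n\|^{1+\delta}+L_i\|\Delta_{i-1}\|^{1+\delta}\big).
$$
Insert this in (4) with $m=n_0$. The finitely many early terms contribute $O(n^{-c})$. We obtain
$$
c\Delta_n=\sum_ip_{i,n}\{-\xi_i+(c-1)\Delta_{i-1}\}+R_n,\tag{6}
$$
where
$$
\begin{aligned}
R_n={}&\sum_ip_{i,n}\{H_i-J_i-(c-1)I\}\Delta_{i-1}-\sum_ip_{i,n}(H_i-cI)\Delta_n\\
&+O\Big(n^{-c}+\|\Delta_n\|^{1+\delta}+\sum_ip_{i,n}L_i\|\Delta_{i-1}\|^{1+\delta}\Big).
\end{aligned}
$$

Fix $b<1/2$ with $b':=(1+\delta)b>1/2$, and put $a_n=\max_{n_0\le i\le n}i^b\|\Delta_i\|$. By Lemma 3(iii), the first two terms of $R_n$ and the sum $\sum_ip_{i,n}\xi_i$ are $o(n^{-b})$. By Lemma 3(ii) and $\Delta_n\to0$, the last term of $R_n$ is $(O(1)+o(1)a_n)n^{-b}$. Applying Lemma 3(ii) to the remaining sum in (6) gives
$$
n^b\|\Delta_n\|\le\Big(\frac{c-1}{c-b}+o(1)\Big)a_n+O(1).\tag{7}
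$$
Since $(c-1)/(c-b)<1$, the sequence $a_n$ is bounded. Thus $\Delta_n=O(n^{-b})$. A second application of Lemma 3, with $a=b$ for the martingale term, gives $R_n=O(n^{-b'})$.

The sequence $\Lambda_n=-\bar\xi_n$ satisfies
$$
c\Lambda_n=(1-\gamma_n)c\Lambda_{n-1}+\gamma_n\{-\xi_n+(c-1)\Lambda_{n-1}\}.
$$
It therefore solves (6) with remainder $O(n^{-c})$. Subtract the two equations and repeat the argument for (7) with exponent $b'<1$. This gives $\Delta_n-\Lambda_n=O(n^{-b'})=o(n^{-1/2})$. ∎

### A.2 Proof of Theorem 1

**Construction.** A locally bounded function on $\mathbb R^T$ has a smooth majorant. Choose $\Psi\in C^\infty$ with $\Psi(\theta)\ge\sup_z|f(\theta;z)|/w(z)$, and put $\ell=f/w-\Psi\le0$. Let $\mathcal P_d\ell$ be the Taylor polynomial of degree $d$ of $\ell(\cdot;z)$ at $\tau$, and write $u=\theta-\tau$.

There is a continuous function $M\ge1$ such that, for $d=2,3$ and all $\theta,\tau,z$,
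$$
\ell(\theta;z)\le\mathcal P_d\ell+M(\tau)\|u\|^{d+1}.
$$
For $\|u\|\le1$ this is Taylor's theorem. For $\|u\|>1$ it follows from $\ell\le0$, because the coefficients of $\mathcal P_d\ell$ are bounded locally in $\tau$ and uniformly in $z$. Define
$$
g_3=w(z)\big\{\Psi(\theta)+\mathcal P_3\ell+2M(\tau)\|u\|^4\big\},
$$
$$
g_2=w(z)\Big\{\Psi(\theta)+\mathcal P_2\ell+2M(\tau)\sqrt T\sum_{j=1}^Tv(\theta_j,\tau_j)\Big\},
$$
where $\theta_j,\tau_j$ are coordinates and $v$ comes from Lemma 1. Since $\|u\|^3\le\sqrt T\sum_j|u_j|^3$,
$$
g_d-f\ge\|u\|^{d+1},\qquad d=2,3.\tag{8}
$$

Take $\psi=0$. For $g_3$, the coordinates of $\phi$ are the monomials of degrees one to three, together with $\|\theta\|^4$ and $\Psi$. For $g_2$, they are the monomials of degrees one and two, the functions $\varphi_r(\theta_j)$, and $\Psi$. This gives the stated dimensions. The coefficients are continuous in $\tau$ and locally $O(w(z))$.

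For $\theta,\tau$ in a compact set, Lemma 1 gives $\nabla^2g_d(\theta,z;\tau)=\nabla^2f(\tau;z)+O(w(z)\|u\|^\delta)$, where we take $\delta=1$ if $d=3$. Hence $H=J$, condition (3) holds, and on compact sets
$$
g_d-f\le Cw(z)\|u\|^{2+\delta}.\tag{9}
$$
By Proposition 1(b), only the statement on $\mathbb P(\mathcal E)$ remains.

**Convergence.** For $\tau$ in a compact set, we have $g_d(\theta,z;\tau)\ge w(z)(\|u\|^{d+1}-C)$ and $g_d(\theta^*,z;\tau)\le Cw(z)$. So every finite sum of these functions has a minimizer. If all its anchors $\tau$ lie within distance one of $\theta^*$, all its minimizers lie in a fixed compact set $\mathbb K\ni\theta^*$. The uniform strong law gives
$$
\varepsilon_n:=\sup_{\theta\in\mathbb K}\Big|\frac1n\sum_{i\le n}f(\theta;z_i)-F(\theta)\Big|\to0\quad\text{almost surely}.
$$

Put $\tau^{(i)}=\tau_0$ for $i\le n_0$ and $\tau^{(i)}=\theta_{i-1}$ for $i>n_0$. Since $c=1$, the iterate $\theta_n$ minimizes $\sum_{i\le n}g_d(\cdot,z_i;\tau^{(i)})$. Suppose that these anchors lie within distance one of $\theta^*$. Comparing the values at $\theta_n$ and $\theta^*$, and using (8) and (9), gives
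$$
F(\theta_n)-F(\theta^*)+\frac1n\sum_{i\le n}\|\theta_n-\tau^{(i)}\|^{d+1}\le2\varepsilon_n+\frac{C_1}n\sum_{i\le n}w(z_i)\|\tau^{(i)}-\theta^*\|^{2+\delta}.\tag{10}
$$

Choose $r_1\in(0,1]$ and $\lambda>0$ such that $F(\theta)-F(\theta^*)\ge\lambda\|\theta-\theta^*\|^2$ whenever $\|\theta-\theta^*\|\le r_1$. Then choose $r\le r_1/2$ with
$$
4C_1r^\delta\,\mathbb E_\pi w\le\lambda,\qquad\lambda r^2<(r_1/2)^4 .
$$
Consider the event on which $4\varepsilon_n\le\lambda r^2$ and $n^{-1}\sum_{i\le n}w(z_i)\le2\mathbb E_\pi w$ for all $n\ge n_0$. Its probability tends to one as $n_0\to\infty$.

On this event, suppose that the first $n$ anchors lie within distance $r$ of $\theta^*$. The right side of (10) is then at most $\lambda r^2$. If $\|\Delta_n\|>r_1$, the left side is at least $(r_1/2)^4$, a contradiction. Hence $\lambda\|\Delta_n\|^2\le\lambda r^2$.

By induction, $\|\Delta_n\|\le r$ for all $n$. Finally, (10) shows that $\rho=\limsup_n\|\Delta_n\|$ satisfies $\lambda\rho^2\le C_1\rho^{2+\delta}\mathbb E_\pi w\le\lambda\rho^2/4$. Thus $\rho=0$. ∎

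### A.3 Proof of Theorem 2

Fix $\tau\in U$. The matrix $\nabla^2g(\tau,z;\tau)-\nabla^2f(\tau;z)$ is positive semidefinite by (1), and it has mean zero under $\pi_\tau$ by Proposition 1(a). It therefore vanishes almost surely. For $\pi_\tau$-almost every $z$ and for $d=1,2$,
$$
\nabla^df(\tau;z)=-\nabla^d\psi(\tau)+\sum_{j=1}^D\bar S_j(\tau;z)\nabla^d\phi_j(\tau).\tag{11}
$$
Thus $(\nabla f,\nabla^2f)(\tau;z)$ lies in a fixed affine space of dimension at most $D$ for a dense set of $z$. By continuity this holds for all $z$, and $r_2(\tau)\le D$.

Now let the majorizer be of class $C^{2,1}$. By Rademacher's theorem, the Hessians of $\psi$ and of all $\phi_j$ are differentiable at almost every $\tau$. At such a point, for almost every $z$,
$$
0\le g(\tau+u,z;\tau)-f(\tau+u;z)=Q_z(u)+o(\|u\|^3),
$$
where $Q_z$ is a cubic form. A nonnegative odd function is zero, so $Q_z=0$. Hence (11) also holds for $d=3$, as an identity of cubic forms, and $r_3(\tau)\le D$. ∎

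### A.4 Proof of Theorem 3

We fit a single matrix of $\mathcal L$ to $r$ independent covariates. The hypothesis provides a good fit, while Stein's identity limits how good a fit with $m$ parameters can be.

Let $r=\lfloor T/(24c)\rfloor$, which we may assume positive. The matrix $\bar B=\mathbb EB\succeq I/3$ belongs to $\mathcal L$, so $\mathcal L_{++}=\{M\in\mathcal L:M\succ0\}$ is nonempty. For $\eta>0$ and $X\in\mathbb R^{T\times r}$, define
$$
Q(X,M)=\operatorname{tr}\{X^\top(I+M)^{-1}X\}+\frac r2\operatorname{tr}M+\eta\operatorname{tr}M^{-1},\qquad V(X)=\min_{M\in\mathcal L_{++}}Q(X,M).
$$
Let $(x_j,B_j)$, $j\le r$, be independent copies of $(x,B)$. In expectations, $X$ has columns $x_1,\dots,x_r$.

**Upper bound on $\mathbb EV$.** Take $M=(12/T)\sum_jB_j+\sqrt\eta\,\bar B$. Then $M\succeq(12/T)XX^\top$, so $X^\top(I+M)^{-1}X\preceq(T/12)I_r$. Since $\mathbb E\operatorname{tr}B\le cT/3$ and $24cr\le T$,
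$$
\mathbb EV(X)\le\frac{rT}{12}+2cr^2+O(\sqrt\eta)\le\frac{rT}6+O(\sqrt\eta).\tag{12}
$$

**The Hessian of $V$.** The function $Q$ is smooth and jointly convex, because $(a,Y)\mapsto a^\top Y^{-1}a$ is jointly convex for $Y\succ0$ [24, Section 3.1.7]. The term $\eta\operatorname{tr}M^{-1}$ makes the Hessian block $Q_{MM}$ positive definite on $\mathcal L$. Also, $Q(X,M)\to\infty$ as $M$ tends to infinity or to the boundary of $\mathcal L_{++}$.

Hence the minimizer $M=M(X)$ is unique, and it is smooth by the implicit function theorem. Differentiation gives
$$
\nabla V(X)=2(I+M)^{-1}X,\qquad\nabla^2V(X)=Q_{XX}-E,\qquad E=Q_{XM}Q_{MM}^{-1}Q_{MX}.
$$
Joint convexity gives $0\preceq E\preceq Q_{XX}\preceq2I_{rT}$. Since $E$ has rank at most $m$, we have $\operatorname{tr}E\le2m$. The diagonal entry of $Q_{XX}$ corresponding to $X_{ij}$ is $2[(I+M)^{-1}]_{ii}\ge2(1-M_{ii})$.

**Lower bound on $\mathbb EV$.** Let $\nu(t)=(1-t^2)/2$. For $t$ uniform on $[-1,1]$ and smooth $\varphi$, integration by parts gives $\mathbb E[t\varphi(t)]=\mathbb E[\nu(t)\varphi'(t)]$. Moreover, $0\le\nu(t)\le1/2$ and $\mathbb E\nu(t)=1/3$. Applying this identity to each entry of $X$,
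$$
2\,\mathbb E\operatorname{tr}\{X^\top(I+M)^{-1}X\}=\mathbb E\sum_{i,j}\nu(X_{ij})\frac{\partial^2V}{\partial X_{ij}^2}\ge\frac{2rT}3-r\,\mathbb E\operatorname{tr}M-m .
$$
Therefore $\mathbb EV(X)\ge rT/3-m/2$. Comparing with (12) and letting $\eta\to0$ gives $m\ge rT/3$. ∎

### A.5 Proof of Theorem 4

Part (a) follows from Proposition 1(a).

**Lower bounds in (b) and (c).** Fix $\tau\ne0$. An affine relation among the distinct derivatives of $f$ of orders one to three reads
$$
(A'(\tau^\top x)-y)Q_1(x)+A''(\tau^\top x)Q_2(x)+A'''(\tau^\top x)Q_3(x)=a,
$$
where $Q_d$ is a form of degree $d$. Comparing $y=0$ with $y=1$ gives $Q_1=0$. With $e=\exp(\tau^\top x)$, multiplication by $(1+e)^3$ gives
$$
e(1+e)Q_2+e(1-e)Q_3=a(1+e)^3 .
$$
By analyticity this holds on $\mathbb R^T$. The powers of $e$ are linearly independent over the polynomials, so $a=0$ and $Q_2\pm Q_3=0$. Thus $r_d(\tau)=\binom{T+d}{d}-1$ for $d=2,3$, and Theorem 2 applies.

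**Lower bound in (d).** The gradients $\nabla f(0;z)$ affinely span $\mathbb R^T$, so (1) gives $D\ge T$. Under $\pi_0$ we have $\nabla^2f(0;z)=xx^\top/4$. The matrix $B=4\nabla^2g(0,z;0)$ dominates $xx^\top$ and lies in the span of $\nabla^2\psi(0),\nabla^2\phi_1(0),\dots,\nabla^2\phi_D(0)$. By Proposition 1(a), $\mathbb EB=c\,\mathbb Exx^\top$. Theorem 3 gives
$$
D+1\ge\frac T3\Big\lfloor\frac T{24c}\Big\rfloor .
$$
If $T\ge24c$, this yields $D\ge T^2/(288c)$. Otherwise $D\ge T>T^2/(24c)$.

**Upper bounds in (b) and (c).** Write $u=\theta-\tau$, and let $\mathcal P_df$ be the Taylor polynomial of $f(\cdot;z)$ at $\tau$. The derivatives of $f$ of orders one to four are uniformly bounded. For (b), take
$$
g=\mathcal P_3f+M\|u\|^4,
$$
with $M$ a large constant, as in [12]. Since $\nabla^2\|u\|^4\succeq4\|u\|^2I$, we have $\nabla^2(g-f)\succeq\|u\|^2I$. So $g$ is a strictly convex, coercive majorizer. With $\psi=-M\|\theta\|^4$, it needs only the $\binom{T+3}{3}-1$ monomials of degrees one to three.

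For (c), take $g=\mathcal P_2f+M\sum_jv(\theta_j,\tau_j)$. By Lemma 1, for large $M$ this is a strictly convex, coercive majorizer of the stated dimension. In both cases $H=J$.

**Upper bound in (d) for bounded $c$.** We have $|A'''|\le A''\le1/4$ and
$$
\frac{|t|^3}6\le\frac{(c-1)t^2}2+\frac{t^4}{72(c-1)} .
$$
Taylor's theorem then shows that, for a large $M=M(c,T)$,
$$
g=\mathcal P_1f+\frac c2A''(\tau^\top x)(x^\top u)^2+M\|u\|^4
$$
is a strictly convex, coercive majorizer. It satisfies $H=cJ$. With $\psi=-M\|\theta\|^4$, it uses the monomials of degrees one and two and the functions $\theta_j\|\theta\|^2$. Hence $D\le3T^2$, which suffices for $c\le1/\lambda_0$, where $\lambda_0:=A''(3)$.

**Upper bound in (d) for $c>1/\lambda_0$.** Put $\bar A(\theta)=\mathbb EA(\theta^\top x)$, so that $J=\nabla^2\bar A(\theta^*)$. Every linear form in $x$ has kurtosis at most three. For $\|a\|=1$ and $\|\theta\|\le2$, the Cauchy–Schwarz inequality thus gives $\mathbb E[(a^\top x)^2(\theta^\top x)^2]\le4/3$. Consequently,
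$$
a^\top\nabla^2\bar A(\theta)a\ge\lambda_0\,\mathbb E\big[(a^\top x)^2\mathbf 1\{|\theta^\top x|\le3\}\big]\ge\lambda_0\Big(\frac13-\frac4{27}\Big)\ge\frac{\lambda_0}6 .
$$
Let $q=\min(T,\lfloor c\lambda_0\rfloor)$ and
$$
R(\theta)=c\bar A(\theta)-\frac q{24}\|\theta\|^2+q(\|\theta\|^2-1)_+^4 .
$$
This function is $C^3$ and satisfies $\nabla^2R\succeq(q/12)I$. For $\|\theta\|\le2$ this follows from the previous bound. For $\|\theta\|\ge2$ the last term has Hessian at least $216qI$.

Split the coordinates into $q$ blocks of size at most $\lceil T/q\rceil$, and denote the corresponding subvectors by $x_{(j)}$ and $u_{(j)}$. Define
$$
g=\mathcal P_1f+\frac q8\sum_{j=1}^q(x_{(j)}^\top u_{(j)})^2+R(\theta)-R(\tau)-\nabla R(\tau)^\top u .
$$
Since $f\le\mathcal P_1f+(x^\top u)^2/8$, the Cauchy–Schwarz inequality shows that $g$ is a strongly convex majorizer. The block term has mean Hessian $(q/12)I$, so $H=cJ$ whenever $\|\theta^*\|<1$. With $\psi=-R$, the dimension is at most
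$$
T+T\lceil T/q\rceil\le3T+\frac{2T^2}{c\lambda_0}.
$$
This is the only construction that uses the covariate law.

All four majorizers satisfy (3). Lemma 2 in Appendix B.2 gives $\mathbb P(\mathcal E)=1$ from every warm start, and Proposition 1(b) gives efficiency. ∎

### A.6 Proof of Theorem 5

Write $\mathcal N_k=\mathcal N(y;\upsilon_k^\top x,\sigma_k^2)$. We use two facts. Gaussian functions of $y$ with distinct variances are linearly independent over the polynomials, as one sees from their tails. Also, no nonzero form of degree one, two or three vanishes on $\mathcal X$.

**Verification of Assumption 1.** The derivative bounds hold with $w=(1+y^2)^4$. The true parameter minimizes $F$, and both matrices in Assumption 1 equal the Fisher information.

Suppose that the score vanishes almost surely in a direction with gate, mean and log-variance components $(a_k,b_k,d_k)$, where $a_K=0$. By continuity, on $\mathcal X\times\mathbb R$,
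$$
\sum_k\mathsf g_k\mathcal N_k\Big[a_k^\top x-\sum_l\mathsf g_la_l^\top x+b_k^\top x\,\frac{y-\upsilon_k^\top x}{\sigma_k^2}+\frac{d_k}2\Big(\frac{(y-\upsilon_k^\top x)^2}{\sigma_k^2}-1\Big)\Big]=0 .
$$
Each bracket must vanish. Hence $d_k=0$, $b_k=0$ and $a_k=a_K=0$. The information is therefore nonsingular on $U$, and Theorem 1 gives the upper bounds.

**Lower bounds.** Let $d\in\{2,3\}$. For almost every $\tau\in U$, distinct multisets of $d$ experts have distinct sums of precisions $\sigma_k^{-2}$. Fix such a $\tau$.

Let $\rho_k=\mathsf g_k\mathcal N_k/\sum_l\mathsf g_l\mathcal N_l$ for $k<K$. The derivative of $\rho_k$ with respect to the logit $\omega_l^\top x$ is $\rho_k(\mathbf 1\{k=l\}-\rho_l)$, and the same formula holds for $\mathsf g_k$. So the gating derivatives of $f$ of order $d$ are the functions
$$
x^{\alpha}\{\chi_{\mathbf k}(\mathsf g)-\chi_{\mathbf k}(\rho)\}.\tag{13}
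$$
Here $x^\alpha$ is a monomial of degree $d$, and $\mathbf k=\{k_1,\dots,k_d\}$ is a multiset in $\{1,\dots,K-1\}$. The polynomial $\chi_{\mathbf k}$ has degree $d$ and top-degree part $(-1)^{d-1}(d-1)!\,\rho_{k_1}\cdots\rho_{k_d}$.

Suppose that $\sum_{\mathbf k}Q_{\mathbf k}(x)\{\chi_{\mathbf k}(\mathsf g)-\chi_{\mathbf k}(\rho)\}$ is constant, where the $Q_{\mathbf k}$ are forms of degree $d$. For fixed $x\in\mathcal X$, there is a number $a(x)$ such that the polynomial
$$
W(\rho)=\sum_{\mathbf k}Q_{\mathbf k}(x)\chi_{\mathbf k}(\rho)-a(x)
$$
vanishes along the curve $y\mapsto\rho(x,y)$. Multiplying by $(\sum_l\mathsf g_l\mathcal N_l)^d$ turns $W$ into a form of degree $d$ in $\mathsf g_1\mathcal N_1,\dots,\mathsf g_K\mathcal N_K$. Its monomials are Gaussian functions of $y$ with distinct precisions, so all its coefficients vanish. Hence $W$ is the zero polynomial. Its top-degree coefficients give $Q_{\mathbf k}(x)=0$ on $\mathcal X$, and so $Q_{\mathbf k}=0$.

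The functions (13) and the constant function are thus linearly independent. Since $T\le5(K-1)P$,
$$
r_d(\tau)\ge\binom{K+d-2}{d}\binom{P+d-1}{d}\ge\frac{(T/5)^d}{(d!)^2}.
$$
Theorem 2 completes the proof. ∎

## B Technical proofs

### B.1 Proof of Lemma 1

Put $\alpha=\delta-\beta>0$. For integers $j\ge0$, let
$$
a_j(t)=2^{-\alpha j}e^{-\mathrm i2^jt},\qquad b_j(t)=2^{-\beta j}e^{\mathrm i2^jt}.
$$
Let $N$ be an integer to be chosen, and write $j\sim l$ when $j\equiv l\pmod N$. Define
$$
b_*(t)=\sum_{j<l,\ j\sim l}a_j(t)b_l(t),\qquad
\kappa(t,\tau)=\operatorname{Re}\Big\{b_*(t)-b_*(\tau)-\sum_{j\sim l}a_j(\tau)\big(b_l(t)-b_l(\tau)\big)\Big\}.
$$
All these series converge absolutely and uniformly. We shall use the bound
$$
\sum_{j\ge0}2^{-sj}\min(2,2^j|u|)\le C_s|u|^s\qquad(0<s<1),\tag{14}
$$
which follows by splitting the sum at $2^j|u|=1$.

**Rank and regularity.** The double sum in $\kappa$ factors within each residue class. Hence $\kappa(\cdot,\tau)$ is a combination, with coefficients continuous in $\tau$, of the constant function and $2N+1$ real functions. These are $\operatorname{Re}b_*$ and the real and imaginary parts of $\sum_{l\sim r}b_l$ for $0\le r<N$.

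Each is a series over $l$ whose $l$-th term is $O(2^{-\beta l})$ and has derivative $O(2^{(1-\beta)l})$. By (14), each is $\beta$-Hölder.

**Size of the kernel.** Put $u=t-\tau$. Separating the cases $j=l$, $j<l$ and $j>l$ gives
$$
\begin{aligned}
\kappa(t,\tau)={}&\sum_j2^{-\delta j}(1-\cos2^ju)+\operatorname{Re}\sum_{j<l,\ j\sim l}\big(a_j(t)-a_j(\tau)\big)b_l(t)\\
&-\operatorname{Re}\sum_{j>l,\ j\sim l}a_j(\tau)\big(b_l(t)-b_l(\tau)\big).
\end{aligned}
$$
In each double sum, sum first over the larger index. By (14), the three terms are bounded in absolute value by
$$
C_\delta|u|^\delta,\qquad\frac{C_\delta|u|^\delta}{2^{\beta N}-1},\qquad\frac{C_\delta|u|^\delta}{2^{\alpha N}-1}.
$$

If $0<|u|\le\pi$, some $j\ge0$ satisfies $\pi/2\le2^j|u|\le\pi$. The first term is then at least $2^{-\delta j}\ge|u|^\delta/\pi$. Choose $N$ so large that the other two terms together are at most $|u|^\delta/(2\pi)$. Then $\kappa\ge|u|^\delta/(2\pi)$ for $|u|\le\pi$. As $\kappa$ is $2\pi$-periodic in $t$, it is nonnegative everywhere.

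**Integration.** Define $v$ by $v(\tau,\tau)=\partial_tv(\tau,\tau)=0$ and
$$
\partial_t^2v(t,\tau)=12\pi\,\kappa(t,\tau)+6u^2 .
$$
The right side is at least $6|u|$: use the first term when $|u|\le1$ and the second otherwise. It is also at most $C(|u|^\delta+u^2)$.

Up to an additive constant, $v(\cdot,\tau)$ is a combination of $t,t^2,t^3,t^4$ and of second antiderivatives of the $2N+1$ functions above. All coefficients are continuous in $\tau$. The lemma follows with $N_\beta=2N+5$. ∎

### B.2 Global convergence for the logistic gate

**Lemma 2.** *For each majorizer constructed in Appendix A.5, and from every warm start, $\theta_n\to\theta^*$ almost surely.*

*Proof.* The vector $s_n$ is a weighted average of $n$ values of $\bar S$. The weights are deterministic and, since $c\ge1$, all are $O(1/n)$. Let $G_n$ and $F_n$ be the corresponding averages of the majorizers and of the losses. Then $G_n\ge F_n>0$, and $\theta_n$ minimizes $G_n$.

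The function $(a,t)\mapsto tA(a^\top x/t)-y\,a^\top x$ is bounded and Lipschitz on $\{\|a\|\le1,\ 0<t\le1\}$, uniformly in $z$, because $0\le A(s)-sA'(s)\le\log2$. At $(a,t)=(\theta,1)/(1+\|\theta\|)$ it equals $f(\theta;z)/(1+\|\theta\|)$. Hoeffding's inequality on a $1/n$-net and the Borel–Cantelli lemma give
$$
\sup_\theta\frac{|F_n(\theta)-F(\theta)|}{1+\|\theta\|}=O(n^{-1/3})\quad\text{almost surely}.
$$
The function $F$ is positive and convex with a unique minimizer, so $\inf_\theta F(\theta)/(1+\|\theta\|)>0$. Hence
$$
\alpha_n:=|F(\theta_n)/F_n(\theta_n)-1|=O(n^{-1/3}).
$$

Put $Y_n=G_n(\theta_n)$ and $e_n=Y_n-F_n(\theta_n)\ge0$. Since
$$
Y_{n+1}\le G_{n+1}(\theta_n)=(1-\gamma_{n+1})Y_n+\gamma_{n+1}f(\theta_n;z_{n+1}),
$$
we have
$$
\mathbb E[Y_{n+1}\mid\mathcal F_n]\le(1+\gamma_{n+1}\alpha_n)Y_n-\gamma_{n+1}e_n .
$$
By Lemma 4, $Y_n$ converges and $\sum_n\gamma_{n+1}e_n<\infty$. In particular, $e_n\to0$ along a subsequence. As $F(\theta_n)\le(1+\alpha_n)Y_n$, the iterates are bounded.

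The nonnegative functions $G_n-F_n$ therefore have Hessians bounded on bounded sets, uniformly in $n$. Along the subsequence, $e_n\to0$ forces $\nabla(G_n-F_n)(\theta_n)\to0$, that is, $\nabla F_n(\theta_n)\to0$. Convexity then gives $F_n(\theta_n)\le F_n(\theta^*)+o(1)$ along it, so $\lim_nY_n\le F(\theta^*)$. Hence $\limsup_nF(\theta_n)\le F(\theta^*)$ along the whole sequence, and $\theta_n\to\theta^*$. ∎

## C Technical results

**Lemma 3 (Weighted sums).** *Let $c>0$ and $0\le b<c$.*

*(i) $\Pi_{i,n}=(i/n)^c(1+O(1/i))$, uniformly in $n\ge i$.*

*(ii) If the $L_i$ are independent, identically distributed and integrable, then $n^b\sum_ip_{i,n}L_i\,i^{-b}\to c\,\mathbb EL_1/(c-b)$ almost surely.*

*(iii) Let $\zeta_i$ be adapted and conditionally square integrable, with $\mathbb E[\zeta_i\mid\mathcal F_{i-1}]=0$. If $b<a+1/2$, then $\sum_ip_{i,n}\zeta_i=o(n^{-b})$ almost surely on the event where $\mathbb E[\|\zeta_i\|^2\mid\mathcal F_{i-1}]=O(i^{-2a})$.*

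*Proof.* Part (i) follows from $\log(1-c/j)=-c/j+O(j^{-2})$. Part (ii) follows from (i), the strong law and summation by parts, since $c-1-b>-1$.

For (iii), put $W_i=1/\Pi_{n_0,i}\asymp i^c$, so that $p_{i,n}=\gamma_iW_i/W_n$. On the stated event, the terms of $\sum_i\gamma_iW_i\,i^{b-c}\zeta_i$ have summable conditional variances. A martingale converges almost surely where its conditional variances are summable [23, Theorem 2.15], so after localization this series converges there. Kronecker's lemma with the sequence $i^{c-b}$ finishes the proof. ∎

**Lemma 4** (Robbins and Siegmund [22]). *Let $Y_n,a_n,b_n$ be finite, nonnegative and adapted, with $\mathbb E[Y_{n+1}\mid\mathcal F_n]\le(1+a_n)Y_n-b_n$. Almost surely on $\{\sum_na_n<\infty\}$, the sequence $Y_n$ has a finite limit and $\sum_nb_n<\infty$.*
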